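# Minimal degrees and asymptotic strong duality in rational minimax approximation of analytic matrix-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational minimax approximation with a common denominator is nonconvex, yet its convex lower bounds are often observed to be sharp. We prove that analyticity alone forces this at almost every tolerance. Let $F$ be any matrix-valued function holomorphic on a closed Jordan region with analytic boundary. For all $\varepsilon$ outside a set of logarithmic density zero, the least degree that achieves Frobenius error $\varepsilon$ is exactly the number of singular values of one Hankel operator that exceed $\varepsilon$. The bound on the exceptional set is independent of the matrix size. On a disk, the Lagrange dual problem certifies this degree, and the relative duality gap tends to zero along almost all tolerances. The degree formula also holds for real approximation on an interval. The exceptional set cannot be omitted, even for entire functions, and analyticity cannot be weakened to $C^\infty$ smoothness.

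## 1 Introduction

Let $E\subset\mathbb C$ be a closed Jordan region with analytic boundary $\Gamma$, and let $F$ be holomorphic near $E$ with values in $\mathbb C^{s\times t}$. Let $\mathscr R_n$ consist of the quotients $P/q$ of a matrix polynomial $P$ and a scalar polynomial $q\not\equiv0$, both of degree at most $n$. We study the minimax error and the minimal degree for a tolerance $\varepsilon$:
$$
e_n=\inf_{R\in\mathscr R_n}\max_{x\in E}\|F(x)-R(x)\|_{\rm F},\qquad n(\varepsilon)=\min\{n:e_n\le\varepsilon\}.
$$

Zhang, Zhang, Zhang and Han [18] treat this problem on finite node sets $\{x_\ell\}$. Their method maximizes, over probability vectors $w$, the dual function
$$
d_n(w)=\min\Big\{\sum_\ell w_\ell\|F(x_\ell)q(x_\ell)-P(x_\ell)\|_{\rm F}^2:\ \sum_\ell w_\ell|q(x_\ell)|^2=1\Big\}.
$$
Let $\lambda_n^2$ be the supremum of $d_n(w)$ over all weights and all finite node sets in $\Gamma$. Weak duality gives $\lambda_n\le e_n$. Strong duality is equivalent to Ruttan's condition [9, 15, 16, 17], which is checked after an approximant has been computed. Computations frequently show a negligible gap [16, 18]. On the other hand, exact scalar $H^\infty$ rational approximation is NP-hard [19]. This raises the question of why the bound is so often sharp.

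The same question is much older for a second lower bound. Let $\psi$ map the unit disk conformally onto the exterior of $E$, with $\psi(0)=\infty$, and put $f=\operatorname{vec}F\circ\psi$. Let $\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the Hankel operator
$$
\mathcal H:H^2\to H^2_-(\mathbb C^{st}),\qquad \mathcal Hu=P_-(fu).
$$
Then $\sigma_n\le e_n$. The Carathéodory–Fejér (CF) method [7, 11, 12], based on Adamjan–Arov–Krein theory [1], often nearly attains this bound.

The proofs of such sharpness that we know concern shrinking disks or intervals [11, 12], or special functions and Cauchy integrals whose asymptotics can be computed (see [2]). For general functions one has comparisons of $n$th roots (see [4]) and, on a disk, Glover's bound $e_n\le\sum_{j\ge n}\sigma_j$ [5]. When $\sigma_j=\rho^j$, Glover's bound leaves $n(\varepsilon)$ undetermined for a fixed proportion of the tolerances, and for all small tolerances if $\rho\ge1/2$.

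*Contributions.* We measure sets of tolerances in the variable $\tau=\log(1/\varepsilon)$ and assume only that $F$ is holomorphic near $E$.

1. **The minimal degree** (Theorem 5.1). The identity
$$
n(e^{-\tau})=\#\{j:\sigma_j>e^{-\tau}\}
$$
holds for all $\tau\in[0,T]$ outside a set of measure $O(T\log\log T/\log T)$. An approximant of this degree is constructed from a spectral factorization and a linear equation.
2. **Asymptotic strong duality** (Theorem 6.1). On a disk, the dual problem of [18] certifies the minimal degree for the same tolerances. Moreover, $e_n/\lambda_n\to1$ at $n=n(\varepsilon)$ along almost all tolerances.
3. **Intervals and sharpness.** Theorem 7.1 gives the degree formula for real approximation on $[-1,1]$. Examples 8.1 and 8.2 show that an exceptional set is necessary and that smoothness does not suffice.

The proof treats $\tau$ as a time variable for a spectral factorization. Two monotone quantities limit the time during which the factorization can oscillate on scales that would spoil the CF construction.

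*Paper organization.* Section 2 introduces the factorization and Section 3 proves its regularity for most tolerances. Section 4 constructs the approximants. Sections 5, 6 and 7 treat the minimal degree, duality and intervals. Section 8 gives the examples and Section 9 concludes.

*Notation.*

- $\mathbb D$ and $\mathbb T$ are the unit disk and circle, $dA$ is area measure, and $\mu_z$ is harmonic measure on $\mathbb T$ at $z\in\mathbb D$.
- $P_+$ and $P_-$ project $L^2(\mathbb T)$ onto $H^2$ and $H^2_-=L^2\ominus H^2$. The Toeplitz operator with symbol $J$ is $\mathcal T_Ju=P_+(Ju)$. A function is *anti-analytic* if its Fourier coefficients of positive index vanish.
- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator or $L^2$ norm, and $^*$ is the adjoint.
- $\tau_j=-\log\sigma_j$ and $N(\tau)=\#\{j:\sigma_j>e^{-\tau}\}$.

## 2 A spectral factorization depending on the tolerance

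### 2.1 The Hankel lower bound

Fix $a\in(0,1]$ such that $\psi$ extends univalently past $|z|=e^a$ and $f$ is holomorphic near the annulus $e^{-a}\le|z|\le e^a$. Scaling $F$ only translates $\tau$, so we assume $|f|\le1$ on this annulus. Constants $C$, and the meaning of "large $T$", depend only on $E$ and $a$.

Write $\mathcal Hz^k$ for the operator $u\mapsto\mathcal H(z^ku)$. Cauchy's estimates give
$$
\sigma_k\le\|\mathcal Hz^k\|\le Ce^{-ak},\qquad N(\tau)\le C(1+\tau)\quad(\tau\ge0).\tag{2.1}
$$

Suppose $BS\in H^\infty$ for a scalar Blaschke product $B$ of degree at most $n$. On $BH^2$, which has codimension at most $n$, we have $\mathcal Hu=P_-((f-S)u)$. Therefore
$$
\sigma_n\le\sup_{\mathbb T}|f-S|.\tag{2.2}
$$
Taking $S=\operatorname{vec}R\circ\psi$ gives $\sigma_n\le e_n$. Hence $n(e^{-\tau})\ge N(\tau)$.

### 2.2 Two monotone quantities

For $\tau\ge0$ put
$$
A=\begin{bmatrix}1&0\\-e^\tau f&e^\tau I\end{bmatrix}.
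$$
We use the matrix spectral factorization theorem [6, 14]. A smooth positive definite function on $\mathbb T$ equals $(Y^{-1})^*Y^{-1}$, where $Y^{\pm1}$ are holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. The factor is unique if $Y(0)$ is positive definite. Applied to $A^*A$, this makes $U=AY$ unitary on $\mathbb T$.

The boundary identity $Y=(A^*A)^{-1}(Y^{-1})^*$ extends $Y^{\pm1}$ to $|z|<e^a$ by reflection. Also $Y(z)Y(0)=(\mathcal T_{A^*A}^{-1}I)(z)$, and this invertible Toeplitz operator depends smoothly on $\tau$. So $Y$ is smooth in $(\tau,z)$ for $|z|<1$, and then for $|z|<e^a$ by reflection and Cauchy's formula.

Separate the first row of $U$ and the first column of $U^{-1}$:
$$
U=\begin{bmatrix}Q\\W\end{bmatrix},\qquad U^{-1}=[\,V\ \ K\,],\qquad 
V=Y^{-1}\begin{bmatrix}1\\f\end{bmatrix},\qquad K=e^{-\tau}Y^{-1}\begin{bmatrix}0\\I\end{bmatrix}.
$$
Here $Q$ is the first row of $Y$. Thus $Q$ and $K$ are holomorphic in $\mathbb D$, where $0<|Q|\le1$ and $\|K\|\le1$. On $\mathbb T$ we have $V=Q^*$ and $K=W^*$.

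In the annulus $QV=1$, so
$$
\Pi=VQ
$$
is a holomorphic family of rank-one projections, with $\|\Pi\|=\|\Pi\|_{\rm F}=|V||Q|$. These projections are orthogonal on $\mathbb T$, and hence $\Pi(1/\bar z)=\Pi(z)^*$.

For $z\in\mathbb D$ define the mean and variance
$$
\varrho(z)=\int\Pi\,d\mu_z,\qquad 
\beta(z)=\min_G\int\|\Pi-G\|_{\rm F}^2\,d\mu_z=1-\operatorname{tr}\varrho(z)^2.\tag{2.3}
$$
The minimum is over constant matrices and is attained at $G=\varrho(z)$. The matrix $\varrho$ is positive semidefinite with trace one. We add a subscript $\tau$ when needed.

**Lemma 2.1.** *Let $|z|=e^{-y}$ with $0\le y\le a$. Then*
$$
\log\|\Pi_\tau(z)\|\le(\tau+1)y/a,\tag{2.4}
$$
$$
\operatorname{meas}\{\tau\in[0,T]:\|\Pi_\tau(z)\|>2\}\le4(T+1)y/a.\tag{2.5}
$$
*Moreover, for every $z\in\mathbb D$,*
$$
\int_0^\infty|Q_\tau(z)|^2\beta_\tau(z)\,d\tau\le1.\tag{2.6}
$$

*Proof.* The maximum principle gives $\|Y^{-1}\|\le\max_{\mathbb T}\|A\|\le\sqrt3e^\tau$ in $\mathbb D$. So $|V|\le\sqrt6e^\tau\le e^{\tau+1}$ on $|z|=e^{-a}$, while $|V|=1$ on $\mathbb T$. By the three-circles theorem,
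$$
\log|V(z)|\le(\tau+1)y/a.\tag{2.7}
$$
Since $|Q|\le1$, this proves (2.4).

Let $Z=Y^{-1}\partial_\tau Y$, which is holomorphic in $\mathbb D$. On $\mathbb T$, the matrix $U^*\partial_\tau U=W^*W+Z$ is skew-Hermitian and $W^*W=I-\Pi$. Therefore $(Z+Z^*)/2=\varrho-I$ throughout $\mathbb D$.

We have $\partial_\tau Q=QZ$ and $\partial_\tau V=-ZV$. With $u=Q^*/|Q|$ and $v=V/|V|$, it follows that
$$
-\partial_\tau\log|Q|=1-u^*\varrho u,\qquad \partial_\tau\log|V|=1-v^*\varrho v.\tag{2.8}
$$
The largest eigenvalue of $uu^*+vv^*$ is $1+|u^*v|=1+1/\|\Pi\|$. Consequently
$$
\partial_\tau\log\frac{|V|}{|Q|}\ge1-\frac1{\|\Pi\|}\ge0 .
$$
Since $1\le1/|Q|\le|V|$, we have $0\le\log(|V|/|Q|)\le2\log|V|$. Integrating over $[0,T]$ and using (2.7) proves (2.5).

Finally, $\beta\le1-(u^*\varrho u)^2\le2(1-u^*\varrho u)$. The first identity in (2.8) holds in all of $\mathbb D$ and gives $|Q|^2\beta\le-\partial_\tau|Q|^2$. This proves (2.6). ∎

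## 3 Regularity for most tolerances

Write $L=\log T$. For $\tau\le T$, (2.4) bounds $\Pi_\tau$ in a collar of width about $1/T$. We need a wider collar, and (2.5) provides one for most $\tau$.

We use the Carleman–Tsuji estimate [13, Theorems III.67–68]. Let $u\ge0$ be continuous and subharmonic on $|w|\le a$, and zero for $\operatorname{Im}w\le0$. Let $\vartheta(r)$ be the angular measure of $\{u>0\}$ on $|w|=r$. Then, for $|w_0|<a/4$,
$$
u(w_0)\le C(\max u)\exp\Big(-\pi\int_{2|w_0|}^{a/2}\frac{dr}{r\vartheta(r)}\Big).\tag{3.1}
$$

**Lemma 3.1.** *Let $T$ be large and $\delta=L^{12}/T$. For all $\tau\in[0,T]$ outside a set of measure $CT\log L/L$,*
$$
\|\Pi_\tau(z)\|\le4\qquad(e^{-\delta}\le|z|\le e^{\delta}).
$$

*Proof.* Write $z=e^{ix-y}$ and define
$$
\mathcal A(\tau)=\int_0^a\!\int_0^{2\pi}\mathbf 1_{\{\|\Pi_\tau(z)\|>2\}}\frac{dx\,dy}{y^2}.
$$
By (2.4), the integrand vanishes for $y\le a\log2/(T+1)$. Hence (2.5) gives $\int_0^T\mathcal A\,d\tau\le CTL$. Put $k=L/(208\pi\log L)$. Outside a set of measure $CT/k$ we have $\mathcal A(\tau)\le kL$.

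Fix such a $\tau$, and suppose $\|\Pi(e^{ix_0-y_0})\|>4$ with $0<y_0\le\delta$. For $|w|\le a$ define
$$
u(w)=\log^+\big(\|\Pi(e^{i(x_0+w)})\|/2\big)\quad(\operatorname{Im}w>0),
$$
and put $u=0$ elsewhere. This function vanishes near the real axis, so it is subharmonic. It satisfies $u\le T+1$ and $u(iy_0)>\log2$.

Put $\ell=\log(a/(4y_0))\ge L/2$ and $\alpha=1/(4k)$. In the sector $0<\arg w<\alpha$ we have $|w|^{-2}\le\alpha^2(\operatorname{Im}w)^{-2}$. Counting only the part of this sector where $u=0$, we obtain
$$
\int_{2y_0}^{a/2}(\pi-\vartheta(r))\frac{dr}r\ \ge\ \alpha\ell-\alpha^2\mathcal A(\tau)\ \ge\ \frac L{16k}=13\pi\log L .
$$
Since $\pi/\vartheta\ge1+(\pi-\vartheta)/\pi$, (3.1) yields
$$
\log2\le CTy_0L^{-13}\le C/L .
$$
This is false for large $T$. The bound for $|z|>1$ follows by reflection. ∎

The loss in our construction will be controlled by
$$
D(\tau)=\sup_{\zeta\in\mathbb T}\int_{\mathbb D}\frac{|Q_\tau(z)|\sqrt{\beta_\tau(z)}}{(1-|z|)\,|z-\zeta|}\,dA(z).
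$$

**Proposition 3.1.** *For large $T$, we have $D(\tau)\le C/L^2$ for all $\tau\in[0,T]$ outside a set of measure $CT\log L/L$.*

*Proof.* Take $\tau$ as in Lemma 3.1. Split the integral according to whether $d=1-|z|$ exceeds $\delta_1=L^6/T$.

By Cauchy's estimate, $\Pi$ is $C/\delta$-Lipschitz on $\mathbb T$ in the Frobenius norm. For $d\le\delta_1$, take $G=\Pi(z/|z|)$ in (2.3) to get
$$
\beta(z)\le C\int_0^\pi\min\{1,x^2/\delta^2\}\frac d{x^2}\,dx\le\frac{Cd}\delta .
$$
The region $d\le\delta_1$ therefore contributes at most
$$
C\int_0^{\delta_1}(r\delta)^{-1/2}\log(2/r)\,dr\le CL\sqrt{\delta_1/\delta}=C/L^2 .
$$

For the other region put
$$
\mathcal I(\tau)=\int_{1-|z|>\delta_1}\frac{|Q_\tau|^2\beta_\tau}{(1-|z|)^2}\,dA .
$$
By (2.6), $\int_0^\infty\mathcal I\,d\tau\le2\pi/\delta_1$. Thus $\mathcal I(\tau)\le L^{-5}$ outside a set of measure $2\pi T/L$. The integral of $|z-\zeta|^{-2}$ over this region is at most $CL$. By Cauchy–Schwarz, its contribution is at most $C/L^2$, uniformly in $\zeta$. ∎

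## 4 Construction of the approximants

The next estimate holds for every $\tau$ other than the $\tau_j$. The meromorphic approximant in its proof is the Ball–Helton form [3] of the Adamjan–Arov–Krein construction. The new part is the bound on the cost of making it rational.

**Proposition 4.1.** *Let $\tau\ge0$ and $\gamma=\inf_j|\tanh(\tau-\tau_j)|>0$. There is $R\in\mathscr R_{N(\tau)}$, without poles on $E$, such that*
$$
\max_E\|F-R\|_{\rm F}\le e^{-\tau}\big(1+CD(\tau)/\gamma\big).
$$

*Proof. Step 1: a Toeplitz equation.* Let $J=2\Pi-I$, which equals $Q^*Q-W^*W$ on $\mathbb T$. The relation
$$
Yc=\begin{bmatrix}q\\P_+(fq)+p\end{bmatrix}
$$
is a bijection between $c\in H^2(\mathbb C^{st+1})$ and $(q,p)\in H^2\times H^2(\mathbb C^{st})$. Under it, $Qc=q$ and $Wc=e^\tau(p-\mathcal Hq)$. Hence
$$
\begin{aligned}
\|c\|^2&=\|q\|^2+e^{2\tau}\big(\|\mathcal Hq\|^2+\|p\|^2\big),\\
\langle Jc,c\rangle&=\|q\|^2-e^{2\tau}\big(\|\mathcal Hq\|^2+\|p\|^2\big).
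\end{aligned}\tag{4.1}
$$
The spectrum of $\mathcal T_J$ thus consists of $\pm1$ and the numbers $\tanh(\tau_j-\tau)$. In particular $\|\mathcal T_J^{-1}\|\le1/\gamma$.

Define $X=\mathcal T_J^{-1}I$ column by column, so that $JX$ is anti-analytic. Since $X=J(JX)$ and $J$ is holomorphic in the annulus, $X$ extends holomorphically across $\mathbb T$. On $\mathbb T$, the function $X^*JX$ is Hermitian and anti-analytic. It is therefore a constant matrix $\Lambda$.

Let $c=Xb$ for a constant vector $b$, and fix $z\in\mathbb D$. Put
$$
\omega(\zeta)=\frac{\sqrt{1-|z|^2}}{\zeta-z},\qquad h=\omega\,(c-c(z))\in H^2 .
$$
We have $\omega\in H^2_-$, and $|\omega|^2$ is the Poisson kernel at $z$. Since $Jc$ is anti-analytic,
$$
\mathcal T_Jh=-2P_+\big(\omega\,(\Pi-\varrho(z))\,c(z)\big).
$$
Evaluating $h$ at $z$, we obtain
$$
(1-|z|^2)|c'(z)|\le\|h\|\le2\gamma^{-1}\sqrt{\beta(z)}\,|c(z)|.\tag{4.2}
$$
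If $c(z)=0$, then $h=0$, so $c=0$ and $b=0$. Thus $X$ is invertible in $\mathbb D$. Taking means on $\mathbb T$ gives $\Lambda=X(0)^*$, so $\Lambda$ is invertible and $X$ is invertible on $\mathbb T$ too. Being congruent to $J(\zeta)$, the matrix $\Lambda$ has exactly one positive eigenvalue.

*Step 2: a meromorphic approximant.* Choose $b$ with $\kappa=b^*\Lambda b>0$, and put $c=Xb$ and $q=Qc$. On $\mathbb T$,
$$
|q|^2-|Wc|^2=\kappa,\qquad 2|q|^2=\kappa+|c|^2.\tag{4.3}
$$
Define $S$ by $Yc=q\begin{bmatrix}1\\S\end{bmatrix}$. Then, on $\mathbb T$,
$$
S-f=e^{-\tau}\theta,\qquad \theta=Wc/q,\qquad|\theta|\le1.\tag{4.4}
$$

We claim that $q$ has at most $N=N(\tau)$ zeros in $\mathbb D$. Otherwise $(qH^2)^\perp$ contains a nonzero vector orthogonal to the first $N$ right singular vectors of $\mathcal H$. The operator $I-e^{2\tau}\mathcal H^*\mathcal H$ is positive and invertible on the orthogonal complement of those singular vectors. So this vector equals $(I-e^{2\tau}\mathcal H^*\mathcal H)q_1$ for some $q_1$ in that complement.

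Let $c_1$ correspond to $(q_1,0)$. By (4.1) and polarization,
$$
\langle Jc_1,c_1\rangle>0,\qquad\langle Jc_1,uc\rangle=0\quad(u\in H^2).
$$
Write $c_1=Xv$ with $v\in H^2(\mathbb C^{st+1})$. The second relation gives $b^*\Lambda v\equiv0$. But $\Lambda$ is negative definite on the $\Lambda$-orthogonal complement of $b$. This contradicts the first relation and proves the claim.

*Step 3: extension of the error.* On $\overline{\mathbb D}$ define
$$
\Theta=QMK,\qquad M=\frac{2cc^*}{\kappa+|c|^2}.
$$
By (4.3), $\Theta=\theta^*$ on $\mathbb T$. The factors $Q$ and $K$ are holomorphic, and $\|\bar\partial M\|\le4|c'|/|c|$. Hence (4.2) gives
$$
|\bar\partial\Theta|\le\frac{8|Q|\sqrt\beta}{\gamma(1-|z|^2)}.\tag{4.5}
$$

We now choose $b$ so that also
$$
|\Theta|\le C\gamma^{-1}|Q|\sqrt\beta\qquad(|z|\le e^{-a/3}).\tag{4.6}
$$
On this smaller disk, $\beta(z)$ is comparable to $\beta(0)$, by (2.3) and Harnack's inequality. If $\beta(0)\ge\gamma^2/16$, any admissible $b$ works, because $|\Theta|\le2|Q|$.

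Otherwise take for $b$ a unit eigenvector for the largest eigenvalue of $\varrho(0)$. Then $\|Wb\|^2=1-b^*\varrho(0)b\le\beta(0)$. Since $\|\mathcal T_Jb-b\|\le2\|Wb\|$,
$$
\|c-b\|\le2\gamma^{-1}\sqrt{\beta(0)}\le\tfrac12,\qquad\kappa=\langle b,c\rangle\ge\tfrac12 .
$$
Both $c-b$ and $b^*K$ are holomorphic, and $\|b^*K\|=\|Wb\|$. Therefore $|c(z)^*K(z)|\le C\gamma^{-1}\sqrt{\beta(0)}$ on the smaller disk. As $2|c|/(\kappa+|c|^2)\le\sqrt2$, (4.6) follows.

*Step 4: a rational approximant.* The map $\iota(z)=\psi(1/\bar z)$ is anticonformal and bi-Lipschitz from $e^{-a}\le|z|\le1$ onto a collar in $E$. It agrees with $\psi$ on $\mathbb T$. Take a smooth cutoff $\chi$ equal to $1$ for $|z|\ge e^{-a/3}$ and to $0$ for $|z|\le e^{-2a/3}$. Define $u(\iota(z))=\chi(z)\Theta(z)^*$, put $u=0$ on the rest of $E$, and let
$$
v(x)=\frac1\pi\int_E\frac{\bar\partial u(x')}{x-x'}\,dA(x').
$$
Because $\iota$ is anticonformal, $|\bar\partial u(\iota(z))|\le C|\bar\partial(\chi\Theta)(z)|$. By (4.5) and (4.6), $|v|\le CD(\tau)/\gamma$ on $\Gamma$. Set
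$$
\operatorname{vec}R=\begin{cases}\operatorname{vec}F+e^{-\tau}(u-v)&\text{on }E,\\ S\circ\psi^{-1}-e^{-\tau}v&\text{outside }E.\end{cases}\tag{4.7}
$$
The two expressions agree on $\Gamma$ by (4.4). The first is holomorphic in the interior of $E$. The second is meromorphic outside $E$, including at infinity. Hence $R$ is rational.

The poles of all its entries lie among the images under $\psi$ of the zeros of $q$, with at most their multiplicities. So $R\in\mathscr R_N$. The asserted bound holds on $\Gamma$, and on $E$ by the maximum principle. ∎

**Remark 4.1.** If $E=\overline{\mathbb D}$ and $\psi(z)=1/z$, then $\iota(z)=\bar z$ and we may take $\chi\equiv1$. Estimate (4.6) is then unnecessary, and any $b\ne0$ with $b^*\Lambda b\ge0$ may be used. Indeed, when $\kappa=0$ the function $c$ still has no zeros, so $q\neq0$ on $\mathbb T$ by (4.3). The zero count follows from the case $\kappa>0$ by Hurwitz's theorem.

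## 5 The minimal degree

Define the exceptional set
$$
\mathcal E=\{\tau\ge0:n(e^{-\tau})\ne N(\tau)\}=\bigcup_n\{\tau\ge0:\sigma_n\le e^{-\tau}<e_n\}.
$$

**Theorem 5.1.** *Let $F$ be holomorphic near a closed Jordan region $E$ with analytic boundary, and normalized as in Section 2.1. For $T\ge16$,*
$$
\operatorname{meas}(\mathcal E\cap[0,T])\le C\,T\,\frac{\log\log T}{\log T}.
$$
*The constant depends only on $E$ and $a$. In particular it is independent of $s$ and $t$.*

*Proof.* We may assume $T$ is large. Call $\tau\in[0,T]$ *good* if it satisfies the estimate of Proposition 3.1 and $|\tau-\tau_j|\ge1/L$ for all $j$. By (2.1), the remaining values have measure at most $CT\log L/L$.

For good $\tau$ we have $\gamma\ge1/(2L)$. Proposition 4.1 then gives
$$
e_{N(\tau)}\le e^{-\tau+h},\qquad h=C/L .
$$
Now suppose that $\tau+h$ is good and that $[\tau,\tau+h]$ contains no $\tau_j$. Then $N(\tau+h)=N(\tau)$, so $e_{N(\tau)}\le e^{-\tau}$ and $\tau\notin\mathcal E$. By (2.1), these two conditions exclude a subset of $[0,T]$ of measure at most $CT\log L/L$. ∎

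Under mild regularity of the singular values, the theorem gives sharp asymptotics for almost all degrees.

**Corollary 5.1.** *Suppose that, for some fixed $\rho>0$ and $k$, we have $\sigma_n\ge\rho^{n+1}$ and $\sigma_{n+k}\le\sigma_n/2$ for all $n$. Then $e_n/\sigma_n\to1$ along a set of degrees of density one.*

*Proof.* Fix $0<\nu\le1$. If $e_n>(1+\nu)\sigma_n$, every tolerance at most $1$ in $[\sigma_n,(1+\nu)\sigma_n)$ is exceptional. These intervals have logarithmic length $\log(1+\nu)$ and overlap at most $k$ times. Those with $n\le m$ lie in $\tau\le O(m)$, so there are $o(m)$ of them by Theorem 5.1. Now let $\nu$ tend to zero sufficiently slowly. ∎

## 6 Asymptotic strong duality

In this section $E=\overline{\mathbb D}$ and $\psi(z)=1/z$, so $f$ is anti-analytic. Substituting $x=1/z$ and multiplying polynomials by $z^n$ identifies the dual problems for $F$ and $f$.

### 6.1 The dual bound dominates the Hankel bound

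The comparison in the next lemma is the idea behind the model reduction relaxation of Sou, Megretski and Daniel [10]. We include the argument because we need the objects it produces.

**Lemma 6.1.** *For every $n$ and $\lambda\ge0$, at least one of the following holds.*

(a) *There are nodes $\zeta_\ell\in\mathbb T$ and a probability vector $w$ such that the form*
$$
\sum_\ell w_\ell\big(|fq-p|^2-\lambda^2|q|^2\big)(\zeta_\ell)
$$
*is positive definite on polynomial pairs $(q,p)$ of degree at most $n$.*

(b) *There are a Blaschke product $B$ of degree at most $n$, a rational row $\mathsf q\in H^\infty$ and a rational matrix $\mathsf p\in H^\infty$ such that $\bar B\mathsf q$ and $\bar B\mathsf p$ are anti-analytic and, on $\mathbb T$,*
$$
|\mathsf q|=1,\qquad\|f\mathsf q-\mathsf p\|_{\rm F}\le\lambda .
$$

*Alternative* (b) *implies $\sigma_n\le\lambda$, and it holds for $\lambda=\lambda_n$. Thus $\sigma_n\le\lambda_n\le e_n$.*

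*Proof.* Let $G_\zeta$ be the Hermitian matrix of the form at the single node $\zeta$. Suppose (a) fails. By the minimax theorem and compactness, some positive semidefinite $\Xi$ of trace one satisfies $\operatorname{tr}(\Xi G_\zeta)\le0$ for all $\zeta$.

Factoring $\Xi$ gives a polynomial row $q$ and a polynomial matrix $p$, of degree at most $n$, with $\|fq-p\|_{\rm F}\le\lambda|q|$ on $\mathbb T$. Necessarily $q\not\equiv0$. By the Fejér–Riesz theorem, $|q|=|o|$ on $\mathbb T$ for a scalar polynomial $o$ of degree at most $n$ without zeros in $\mathbb D$. The rational functions $\mathsf q=q/o$ and $\mathsf p=p/o$ are bounded on $\mathbb T$. They satisfy (b) with $B=z^n\bar o/o$.

Given (b), put $\Phi=\mathsf p\mathsf q^*$ on $\mathbb T$. Then $B\Phi\in H^\infty$, the function $\bar B\Phi$ is anti-analytic, and
$$
|f-\Phi|^2+\|\Phi\mathsf q-\mathsf p\|_{\rm F}^2=\|f\mathsf q-\mathsf p\|_{\rm F}^2\le\lambda^2.\tag{6.1}
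$$
Hence $\sigma_n\le\lambda$ by (2.2). Finally, (a) implies $d_n(w)>\lambda^2$, so it fails for $\lambda=\lambda_n$. ∎

### 6.2 Degrees that follow a large drop

Theorem 5.1 says little about $e_n/\sigma_n$ when $\sigma_n$ is far below $\sigma_{n-1}$. At such degrees the dual bound is accurate for a different reason.

**Proposition 6.1.** *Let $n\ge1$ and $\lambda_n<\sigma_{n-1}$. Choose an integer $k\ge1$ with $\|\mathcal Hz^k\|\le\sigma_{n-1}/4$, and put*
$$
\ell=\log(8k^{3/2}),\qquad\xi=\frac{\lambda_n}{\sigma_{n-1}-\lambda_n}.
$$
*If $\xi\ell\le1/4$, then $e_n\le(1+4\xi\ell)\lambda_n$.*

*Proof.* Use (b) with $\lambda=\lambda_n$. Write $\Phi=\Phi_-+\Phi_+$, where $\Phi_+$ contains the Fourier modes of strictly positive index. Since $B\Phi\in H^\infty$, the function $\Phi_-(1/x)$ defines an element of $\mathscr R_n$ without poles on $E$. Thus
$$
e_n\le\lambda+m,\qquad m=\max_{\mathbb T}|\Phi_+|.
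$$

Let $\mathcal K=H^2\ominus BH^2$. The Hankel operator $\mathcal H_\Phi$ with symbol $\Phi$ vanishes on $BH^2$ and differs from $\mathcal H$ by at most $\lambda$. Therefore $\dim\mathcal K=n$ and
$$
\|\mathcal H_\Phi u\|\ge(\sigma_{n-1}-\lambda)\|P_{\mathcal K}u\|=(\sigma_{n-1}-\lambda)\|P_-(\bar Bu)\|.\tag{6.2}
$$
By (6.1), $\sum_i\|\mathcal H_\Phi(\mathsf q_iu)\|^2\le\lambda^2\|u\|^2$. Take for $u$ the normalized Szegő kernel at $z$, and put $h=B\mathsf q^*\in H^\infty$. Then (6.2) gives
$$
\int|h-h(z)|^2\,d\mu_z\le\xi^2 .
$$

The matrix $G=\bar B(\mathsf p-\Phi_-\mathsf q)$ is anti-analytic, has norm at most $\lambda+m$, and satisfies $Gh=\Phi_+$. Hence
$$
\Phi_+'(z)=\frac1{2\pi i}\oint_{\mathbb T}\frac{G(\zeta)(h(\zeta)-h(z))}{(\zeta-z)^2}\,d\zeta,
\qquad|\Phi_+'(z)|\le\frac{\xi(\lambda+m)}{1-|z|^2}.\tag{6.3}
$$

We need a second bound near $\mathbb T$. The hypothesis implies $\lambda\le\sigma_{n-1}/9$, so
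$$
\|\mathcal H_\Phi z^k\|\le\sigma_{n-1}/4+\lambda\le(\sigma_{n-1}-\lambda)/2.
$$
By (6.2), $\|P_{\mathcal K}z^k\|\le1/2$. The $k$th power of the backward shift therefore has norm at most $1/2$ on its invariant subspace $\mathcal K$.

The entries of $\Phi_+/z$ lie in $\mathcal K$, because $\bar B\Phi_+$ is anti-analytic. Summing Taylor coefficients in blocks of length $k$ gives
$$
|\Phi_+'|\le\sum_{j\ge0}(j+1)k^{3/2}2^{-j}m=4k^{3/2}m.\tag{6.4}
$$

Integrate along a radius, starting from $\Phi_+(0)=0$. Use (6.3) up to $|z|=1-1/(8k^{3/2})$ and (6.4) afterwards. This gives $m\le\xi\ell(\lambda+m)+m/2$, so $m\le4\xi\ell\lambda$. ∎

### 6.3 Duality at almost every tolerance

**Theorem 6.1.** *Let $F$ be holomorphic near the closed unit disk, and normalized as in Section 2.1.*

(i) *Let $\tau\ge0$ lie outside $\mathcal E$, and put $\varepsilon=e^{-\tau}$ and $n=n(\varepsilon)$. Then $n=\min\{j:\lambda_j\le\varepsilon\}$. If $n\ge1$, every sufficiently dense finite node set in $\mathbb T$ carries a weight with $d_{n-1}(w)>\varepsilon^2$.*

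(ii) *Let $0<\nu\le1$ and $T\ge16$. The inequality*
$$
\lambda_n\le e_n\le(1+\nu)\lambda_n,\qquad n=n(e^{-\tau}),
$$
*holds for all $\tau\in[0,T]$ outside a set of measure at most*
$$
\frac{CT(\log\log T)^2}{\nu\log T}.
$$
*In particular, $\liminf_{n\to\infty}e_n/\lambda_n=1$ whenever $F$ is not rational.*

*Proof.* The degree identity in (i) follows from $\sigma_j\le\lambda_j\le e_j$. If $n\ge1$, then $\sigma_{n-1}>\varepsilon$, so Lemma 6.1(a) holds at degree $n-1$ with $\lambda=\varepsilon$. Positive definiteness survives small movements of the nodes. This proves (i).

For (ii), we may assume that $T$ is large and $\nu\ge(\log L)^2/L$, since otherwise the bound is trivial. By Theorem 5.1 it suffices to consider $\tau\notin\mathcal E$. If $n=0$, the function $\Phi$ in (6.1) is constant and $e_0=\lambda_0$.

Let $n\ge1$. Then $\sigma_{n-1}>e^{-T}$, so (2.1) allows $k\le CT$ in Proposition 6.1. If $e_n\le\sigma_{n-1}/L^2$, that proposition gives
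$$
e_n\le(1+C/L)\lambda_n\le(1+\nu)\lambda_n.
$$

It remains to consider the degrees that occur for some $\tau\in[0,T]\setminus\mathcal E$ and satisfy
$$
e_n>\sigma_{n-1}/L^2,\qquad e_n>(1+\nu)\lambda_n .
$$
Each occurs only for $e_n\le e^{-\tau}<\sigma_{n-1}$, a $\tau$-interval of length at most $2\log L$. Each also produces the interval
$$
\{\tau':e_n/(1+\nu)\le e^{-\tau'}<e_n\}\subset\mathcal E\cap[0,2T].
$$
On this interval $N(\tau')=n$, so these intervals are disjoint. Their length is at least $\nu/2$. By Theorem 5.1 there are at most $CT\log L/(\nu L)$ such degrees. Multiplying by $2\log L$ proves the bound.

If $F$ is not rational, every $\sigma_n$ is positive by Kronecker's theorem. Hence $n(e^{-\tau})\to\infty$, and the last assertion follows. ∎

## 7 Real approximation on an interval

The construction also applies in the setting of the real CF method [12].

**Theorem 7.1.** *Let $\varphi$ be real-valued and analytic on $[-1,1]$, with Chebyshev series $\sum_{k\ge0}a_kT_k$. For all $\tau\in[0,T]$ outside a set of measure $O(T\log\log T/\log T)$, the following integers are equal:*

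- *the least $n$ for which a real rational function of type $(n,n)$ approximates $\varphi$ within $e^{-\tau}$;*
- *the number of singular values of $[a_{i+j+1}]_{i,j\ge0}$ that exceed $e^{-\tau}$.*

*Proof.* Apply the disk construction to $f(z)=\sum a_kz^{-k}$, after scaling. On $\mathbb T$ we have $\operatorname{Re}f(z)=\varphi(\operatorname{Re}z)$. Let $\tau$ be good in the sense of Section 5, and put $N=N(\tau)$.

By uniqueness, $Y$ and $X$ have real Taylor coefficients, and $\Lambda$ is real. Choose a real matrix $G$ with $G^*\Lambda G=\Sigma$, where $\Sigma=\operatorname{diag}(1,-1)$. Then $\Psi=UXG$ satisfies $\Psi^*\Sigma\Psi=\Sigma$ on $\mathbb T$. Its determinant $e^\tau\det(YXG)$ is holomorphic and zero-free in $\mathbb D$, and unimodular on $\mathbb T$. So the determinant is a real constant $\pm1$, and $\Psi$ has the form
$$
\Psi=\begin{bmatrix}\alpha_1&\alpha_2\\ \pm\bar\alpha_2&\pm\bar\alpha_1\end{bmatrix}\quad\text{on }\mathbb T.
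$$

Take $b=G(1,1)^{\rm T}$, as Remark 4.1 permits. Then $\theta=\pm\bar q/q$, where $q$ has real Taylor coefficients. It has at most $N$ zeros in $\mathbb D$, and at least $N$ by (2.2) and (4.4). Thus $\theta$ is real at $\pm1$, and its argument decreases by $2\pi N$ along the upper semicircle. So $\operatorname{Re}\theta$ alternates between $1$ and $-1$ at $2N+1$ points.

By (4.7) there is a rational function $r(z)$ of type $(N,N)$ with
$$
r-f=e^{-\tau}\big(\theta+O(1/L)\big)\quad\text{on }\mathbb T.
$$
It has real coefficients by the symmetry of the construction. Hence $r_1=(r(z)+r(1/z))/2$ is a real rational function of type $(N,N)$ in $\operatorname{Re}z$.

Let $\tilde e_n$ denote the real minimax errors. For a suitable $h=C/L$,
$$
\tilde e_N\le e^{-\tau+h},\qquad\tilde e_{N-1}>e^{-\tau-h}\quad(\text{if }N\ge1).
$$
The first inequality follows from $r_1$. If the second failed, some approximant of type $(N-1,N-1)$ would differ from $r_1$ by a function with $2N$ sign changes. This is impossible, since that difference has a numerator of degree at most $2N-1$.

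The asserted equality therefore holds at $\tau$ whenever $\tau\pm h$ are both good and no $\tau_j$ lies between them. The remaining values are counted as in Theorem 5.1. ∎

## 8 Examples

Both examples are scalar, with $E=\overline{\mathbb D}$ and $F(x)=f(1/x)$. We use the rational Bernstein inequality [8]. If $r$ is bounded at infinity and its poles are the zeros of a Blaschke product $B$, then
$$
|r'|\le|B'|\max_{\mathbb T}|r|\quad\text{on }\mathbb T.\tag{8.1}
$$

**Example 8.1** (an entire function with $\operatorname{meas}\mathcal E=\infty$). Let $g(w)=w+w^2$ and
$$
f(z)=\sum_k\epsilon_k\,g(z^{-M_k}),
$$
where $\epsilon_k>0$, $M_k/M_{k-1}\to\infty$, $\epsilon_{k+1}/\epsilon_k\to0$ and $\epsilon_k^{1/M_k}\to0$. Put $n=2M_{k-1}$, and let $f_k$ be the sum of the terms before the $k$th. The Hankel norm of $g(z^{-M})$ is $(1+\sqrt5)/2$, so
$$
\sigma_n\le\big((1+\sqrt5)/2+o(1)\big)\epsilon_k .
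$$

Let $R$ be an approximant of degree $n$ with error $O(\epsilon_k)$. By (8.1), $R-f_k$ has variation $O(n\epsilon_k)$ on $\mathbb T$. It is therefore constant up to $o(\epsilon_k)$ on one of the $M_k$ periods of $g(z^{-M_k})$. Since $g(e^{\pm i\pi/3})=\pm i\sqrt3$, we get $e_n\ge(\sqrt3-o(1))\epsilon_k$. Each large $k$ thus contributes an interval of fixed positive length to $\mathcal E$.

**Example 8.2** (a $C^\infty$ function for which $\mathcal E$ has positive lower density). Fix $\rho=1/100$ and a sufficiently small $c>0$. Put
$$
\zeta_j=e^{i/j},\qquad\delta_j=c^3j^{-4},\qquad z_j=(1-\delta_j)\zeta_j,\qquad h_j(z)=\frac{2\delta_j\zeta_j}{z-z_j},
$$
and let $f=\sum_{k\ge1}\rho^k(h_{2k-1}-h_{2k})$. Then $F$ is holomorphic in $\mathbb D$ and $C^\infty$ on $\overline{\mathbb D}$, and $e_n$ decays geometrically.

The disks $\Delta_j=\{|z-\zeta_j|<c/j^2\}$ are disjoint. We have $h_j(\zeta_j)=2$, $|h_j|\le2$ on $\mathbb T$, and $|h_j|\le4c^2/j^2$ outside $\Delta_j$. The Hankel operator of $h_j$ has rank one and norm $1+O(c)$. For distinct indices, the corresponding singular vectors have inner products $O(c)$. With $n=2k-2$, it follows that $\sigma_n\le1.1\rho^k$.

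We show that $e_n\ge1.5\rho^k$. Suppose that $R$, of degree at most $n$ and with poles in $\mathbb D$, has error at most $1.5\rho^k$. Let $f_k$ be the sum of the first $k-1$ terms and $r=R-f_k$. Then $|r|\le4\rho^k$ on $\mathbb T$. Let $B_1$ and $B_2$ be the Blaschke products of the poles of $R$ and $f_k$.

Suppose $B_1$ has no zero in $\Delta_j$ for some $j\le n$, and put $l=\lceil j/2\rceil$. Each factor of $B_1$ has squared modulus at least $1-8c^2/j^2$ at $z_j$. Since $n/j^2\le2(k-l)$,
$$
|B_1(z_j)|\ge e^{-16c^2(k-l)} .
$$
The same factor estimate shows that $2\delta_j|B_2'(z_j)|\ge1/2$. Evaluating the holomorphic function $rB_1B_2$ at $z_j$ then gives $|B_1(z_j)|\le8\rho^{k-l}$, a contradiction.

So $R$ has exactly one pole in each of $\Delta_1,\dots,\Delta_n$. The arc between $\zeta_{n+2}$ and $\zeta_{n+1}$ has length at most $(n+1)^{-2}$. On it, summing Poisson kernels gives
$$
|(B_1B_2)'|\le O(c)\sum_{j\le n}\frac{(n+1)^2}{(n+1-j)^2}=O(c)(n+1)^2 .
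$$
By (8.1), $r$ varies by $O(c)\rho^k$ on this arc. But the values of $f-f_k$ at its endpoints differ by $(4-O(c))\rho^k$. This is incompatible with error $1.5\rho^k$.

Hence $\mathcal E$ has lower density at least $\log(15/11)/\log100$.

## 9 Conclusions

For every matrix-valued function holomorphic near a closed analytic Jordan region, the Hankel lower bound gives the exact minimal degree at almost every tolerance. On a disk, the Lagrange dual of [18] certifies that degree, and its relative gap vanishes along almost all tolerances. By a Möbius transformation, the disk results also cover a closed half-plane when $F$ is holomorphic near it and at infinity.

These results concern the value of the dual problem. They do not assert that Ruttan's condition holds exactly, or that a particular Lawson iteration converges. Complex data on a segment, and matrix approximation with prescribed McMillan degree, are not covered.
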